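# Pathwise duality without the dynamic programming principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Rogers' dual representation of the value of a controlled Markov process, in both of its forms and with the minimum attained. The horizon is finite, the rewards are bounded and measurable, and the transitions have densities with respect to a σ-finite measure. Earlier proofs rest on the Bellman equation for the value function; here its place is taken by one application of Fubini's theorem. When pathwise suprema are read as essential suprema over anticipating controls, the proof is self-contained and works on arbitrary measurable spaces. For a standard Borel action space, the measurable section theorem identifies these with ordinary suprema. An example shows that the statement with ordinary suprema needs some such condition.

**Keywords:** Stochastic control, pathwise optimisation, duality, information relaxation, essential supremum.

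**AMS Subject Classifications:** 90C40, 90C46, 93E20.

## 1 Introduction

The duality in our title is Theorem 1 of Rogers [13]. It says that a controller who is shown the whole sample path in advance, but is charged a well-chosen martingale penalty, can expect to earn exactly the value of the original problem. Our aim is to prove this without first knowing anything about the value function.

The familiar proof has two parts. A telescoping sum shows that each penalty gives an upper bound. The dynamic programming principle, that the value function $V$ solves the Bellman equation, is then quoted to show that the penalty built from $V$ makes the bound exact. On general spaces nearly all the work is inside this quotation. Even with Borel data $V$ need not be Borel (see Blackwell [4]), so it may not be an admissible penalty. The standard treatment, in Bertsekas & Shreve [3, Chapters 7–8], uses semianalytic functions, their stability under optimisation and integration, selection theorems, and universally measurable policies. On the arbitrary measurable spaces of [13], the Bellman equation can fail.

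The theorem grew out of the work of Rogers [12] and Haugh & Kogan [10] on optimal stopping, and has several relatives. Brown, Smith & Sun [7] develop a general theory of information relaxation, surveyed in [6]. Strong duality is immediate there if all penalties are allowed, but an optimal penalty of the Markovian form required here comes from the value function. Desai, Farias & Moallemi [9] connect these bounds with linear programming, and Brown & Haugh [5] treat changes of measure. The most concise proofs we know are those of Belomestny & Schoenmakers [2, Theorem 2], which quotes the Bellman principle, and, for diffusions, Bank & de Feo [1], which assumes that $V$ is a classical solution of the HJB equation or is approximated by classical supersolutions. Both papers use essential suprema in the dual bound.

We keep the telescoping identity, which is due to Rogers, and replace the whole of the second part by three short paragraphs. A penalty is built from countably many decision rules, chosen so that no other rule improves on them on a set of positive measure. It remains to see that foresight cannot improve on them either. This holds because *an anticipating control, with all coordinates of the path but one held fixed, is just another decision rule*.

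The tools are old. Essential suprema are constructed in Neveu [11] and used in control by Striebel [14], and our final estimate is the usual verification argument for a nearly greedy policy. We have not seen the fixing of coordinates used to prove this duality. The saving is in the complete argument on general spaces; for a finite problem, where the Bellman equation is elementary, our proof reduces to the familiar one.

## 2 The problem and the proof.

The states and the actions lie in non-empty measurable spaces $(\mathcal X,\mathcal G)$ and $(A,\mathcal B)$. The rewards $f_j(x,a)$, $0\le j<T$, and $F(x)$ are bounded and measurable. The controlled transition density $p$ and the reference transition density $p^*$ are taken with respect to a σ-finite measure $m$, and
$$p(x,x';a)=\varphi(x,x';a)\,p^*(x,x'),$$
all three functions being finite, non-negative and jointly measurable.

Let $X$ be the coordinate process on $\Omega=\mathcal X^{T+1}$, and let $P^*$ be the law under which it starts at $x_0$ and moves according to $p^*$. A *control* is any measurable map $\mathbf a=(a_0,\dots,a_{T-1}):\Omega\to A^T$. It belongs to the class $\mathcal A$ of *adapted* controls if each $a_j$ depends only on $X_0,\dots,X_j$. A *rule* is a measurable map $\alpha:\mathcal X\to A$. With $\Lambda_j(\mathbf a)=\prod_{i<j}\varphi(X_i,X_{i+1};a_i)$, the value of the problem is
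$$V_0(x_0)=\sup_{\mathbf a\in\mathcal A}J(\mathbf a),\qquad J(\mathbf a)=E^*\Big[\sum_{j=0}^{T-1}\Lambda_j(\mathbf a)f_j(X_j,a_j)+\Lambda_T(\mathbf a)F(X_T)\Big].$$

Let $\mathcal H$ be the set of sequences $h=(h_j)_{j=0}^T$ of bounded measurable real functions on $\mathcal X$ with $h_T=F$. For $h\in\mathcal H$ we write
$$Ph_{j+1}(x,a)=\int h_{j+1}(x')\,p(x,x';a)\,m(dx'),\qquad \eta_{j+1}=h_{j+1}(X_{j+1})\,\varphi(X_j,X_{j+1};a_j).$$
The penalised objective and the Bellman operator are
$$S_h(\mathbf a)=\sum_{j=0}^{T-1}\Lambda_j(\mathbf a)\big\{f_j(X_j,a_j)+Ph_{j+1}(X_j,a_j)-\eta_{j+1}\big\}+\Lambda_T(\mathbf a)F(X_T),$$
$$(\mathcal Lh)_j(X_j)=\sup_a\big\{f_j(X_j,a)+Ph_{j+1}(X_j,a)\big\}.\tag{1}$$
The term $Ph_{j+1}(X_j,a_j)$ is the one written $E_j^*(\eta_{j+1})$ in [13].

An uncountable supremum need not be measurable, so we have to say what its expectation means. We recall the standard construction [11].

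**Lemma 1** *Every non-empty family of real random variables on a probability space has a countable subfamily whose supremum $U$ dominates each member of the family almost surely.*

PROOF. Choose a non-empty countable subfamily to maximise $E\arctan U$; the union of a maximising sequence of subfamilies will do. Adjoining another member cannot raise this expectation, so that member is at most $U$ almost surely. ∎

Up to null sets $U$ is the least such dominating variable, the *essential supremum*. For a jointly measurable $Z(\omega,a)$, the essential supremum over $a$ will mean that of the variables $Z(\omega,a(\omega))$, as $a(\cdot)$ runs through *all* measurable maps into $A$ (or $A^T$), adapted or not.

**Theorem 1** (Rogers [13]) *In the setting above, with the suprema in (1)–(3) read as essential suprema,*
$$V_0(x_0)=\min_{h\in\mathcal H}E^*\Big[\sup_{\mathbf a}S_h(\mathbf a)\Big]\tag{2}$$
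*and*
$$V_0(x_0)=\min_{h\in\mathcal H}\Big[h_0(x_0)+\sum_{j=0}^{T-1}E^*\sup_{\mathbf a}\Lambda_j(\mathbf a)\big\{(\mathcal Lh)_j(X_j)-h_j(X_j)\big\}^+\Big].\tag{3}$$
*One sequence $h$ attains both minima. If $A$ is a standard Borel space, the same holds with ordinary suprema, taken path by path.*

REMARKS. (i) There is no assumption of compactness or continuity, $\varphi$ may be unbounded, and an optimal control need not exist.

(ii) The last sentence of the theorem holds because the two kinds of supremum then agree almost surely. This is a fact of measure theory, recorded in Section 3.1. The appendix shows that for arbitrary $A$ the statement with ordinary suprema is false.

PROOF. Write $D(h)$ and $R(h)$ for the quantities minimised in (2) and (3), and set
$$q_j=f_j+Ph_{j+1},\qquad r_j(x,a)=q_j(x,a)-h_j(x).$$
Since $\Lambda_j\eta_{j+1}=\Lambda_{j+1}h_{j+1}(X_{j+1})$, $\Lambda_0=1$ and $h_T=F$, every control satisfies
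$$S_h(\mathbf a)=h_0(X_0)+\sum_{j=0}^{T-1}\Lambda_j(\mathbf a)\,r_j(X_j,a_j).\tag{4}$$
If $\mathbf a$ is adapted, then $E^*\Lambda_j(\mathbf a)=1$, and $\eta_{j+1}$ has conditional mean $Ph_{j+1}(X_j,a_j)$ given $X_0,\dots,X_j$. Hence $J(\mathbf a)=E^*S_h(\mathbf a)\le D(h)$. For any control, $r_j(X_j,a_j)\le\{(\mathcal Lh)_j(X_j)-h_j(X_j)\}^+$ almost surely, so bounding (4) term by term gives
$$V_0(x_0)\le D(h)\le R(h)\qquad(h\in\mathcal H).\tag{5}$$
It is now enough to find one $h$ with $R(h)=h_0(x_0)\le V_0(x_0)$.

*The choice of $h$.* Let $\mu$ be the average of $\delta_{x_0}$ and a probability equivalent to $m$, so that $P^*\ll\mu^{\otimes(T+1)}$. Put $h_T=F$. Given $h_{j+1}$, apply Lemma 1 under $\mu$ to the functions $q_j(x,\alpha(x))$, where $\alpha$ is a rule. We obtain rules $\alpha_j^1,\alpha_j^2,\dots$ such that, with the bounded measurable function
$$h_j(x)=\sup_n q_j(x,\alpha_j^n(x))\qquad(x\in\mathcal X),\tag{6}$$
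every rule $\alpha$ satisfies $r_j(x,\alpha(x))\le0$ for $\mu$-almost every $x$.

*Foresight gains nothing.* Let $a:\Omega\to A$ be measurable. With all coordinates but the $j$th held fixed, $a$ is a rule. Each section of the measurable set $\{r_j(X_j,a)>0\}$ in the $j$th coordinate is therefore $\mu$-null. By Fubini's theorem the set is null for $\mu^{\otimes(T+1)}$, hence for $P^*$. Thus $(\mathcal Lh)_j(X_j)\le h_j(X_j)$ almost surely, and $R(h)=h_0(x_0)$.

*Adapted controls come arbitrarily close.* Given $\varepsilon>0$, take $a_j=\alpha_j^n(X_j)$, where $n$ is the first index with $r_j(X_j,\alpha_j^n(X_j))>-\varepsilon$. This index exists by (6) and is a measurable function of $X_j$, so $\mathbf a\in\mathcal A$. By (4),
$$V_0(x_0)\ge J(\mathbf a)=E^*S_h(\mathbf a)\ge h_0(x_0)-T\varepsilon .$$
Let $\varepsilon\downarrow0$. ∎

## 3 Complements to the main result.

### 3.1 Ordinary suprema.

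For countable $A$ it is clear that essential and ordinary suprema agree. For other action spaces we use the measurable section theorem, in the following form.

*Let $(\Omega,\mathcal F,P)$ be a probability space, $(E,\mathcal E)$ a non-empty standard Borel space, and $B\in\mathcal F\otimes\mathcal E$. There are a measurable map $a:\Omega\to E$ and a null set $N$ such that $(\omega,a(\omega))\in B$ for every $\omega\notin N$ in the projection of $B$ on $\Omega$.*

See [8, Theorems III.22 and III.23]. The selection given there is measurable for the completion of $\mathcal F$, and we have altered it on a null set.

**Proposition 1** *For such $\Omega$ and $E$, let $Z:\Omega\times E\to\mathbb R$ be measurable, with essential supremum $U$ over $a$. Then $U(\omega)=\sup_{a\in E}Z(\omega,a)$ almost surely.*

PROOF. Since $U$ is a supremum of countably many variables $Z(\omega,a^n(\omega))$, it is at most the ordinary supremum. For the converse, take a section $a$ of $B=\{Z>U\}$. We have $Z(\omega,a(\omega))\le U(\omega)$ almost surely, so the projection of $B$ lies in a null set. ∎

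If $A$ is standard Borel, we apply this first to (1), with $E=A$, and then to (2) and (3), with $E=A^T$. The ordinary suprema are measurable for the completion of $P^*$, and give the same $D(h)$ and $R(h)$ for every $h$. This proves the last sentence of Theorem 1.

### 3.2 The value function.

The Bellman equation, and the optimality of $h=V$ noted in [13], now come out as consequences. Let $V_j(x)$ be the value of the problem started from $x$ at time $j$, with $V_T=F$.

**Corollary 1** *Let $A$ be standard Borel, and let $h$ be given by (6). Then $V_j=h_j$ $m$-almost everywhere, and*
$$V_j(x)=\sup_{a\in A}\{f_j(x,a)+PV_{j+1}(x,a)\}\qquad(x\in\mathcal X,\ j<T),\tag{7}$$
*the integral being taken for the completion of $m$. If the $V_j$ are measurable, then $V$ attains both minima in Theorem 1.*

PROOF. Proposition 1, applied under $\mu$, shows that $h_j=\sup_{a\in A}q_j(\cdot,a)$ at $x_0$ and $m$-almost everywhere. Changing $h_{j+1}$ on an $m$-null set does not change $q_j$. By backward induction, the functions $q_j$ therefore do not depend on when or where the problem starts.

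The proof of Theorem 1 gave $V_0(x_0)=h_0(x_0)$. Applied to the problem started from $x$ at time $j$, it gives $V_j(x)=\sup_{a\in A}q_j(x,a)$. Hence $V_j=h_j$ $m$-almost everywhere for every $j$, so $PV_{j+1}=Ph_{j+1}$, and (7) follows. If $V\in\mathcal H$, then (7) gives $R(V)=V_0(x_0)$, and (5) gives $D(V)=V_0(x_0)$. ∎

## 4 Conclusions.

Both forms of the pathwise duality follow from the identity (4), once we have a penalty which adapted controls can nearly match and anticipating controls cannot beat. A countable supremum has the first property automatically. The reference measure, already present in the statement of the problem, supplies the second through Fubini's theorem. No property of the value function is needed, and measurable selection enters only in passing from essential to ordinary suprema.

## References

[1] P. Bank and F. de Feo. Duality methods in stochastic optimal control. arXiv:2602.17823, 2026.

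[2] D. Belomestny and J. Schoenmakers. Primal-dual regression approach for Markov decision processes with general state and action space. arXiv:2210.00258, 2022.

[3] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, New York, 1978.

[4] D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36:226–235, 1965.

[5] D. B. Brown and M. B. Haugh. Information relaxation bounds for infinite horizon Markov decision processes. *Operations Research*, 65:1355–1379, 2017.

[6] D. B. Brown and J. E. Smith. Information relaxations and duality in stochastic dynamic programs: a review and tutorial. *Foundations and Trends in Optimization*, 5:246–339, 2022.

[7] D. B. Brown, J. E. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58:785–801, 2010.

[8] C. Castaing and M. Valadier. *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580. Springer, Berlin, 1977.

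[9] V. V. Desai, V. F. Farias and C. C. Moallemi. Bounds for Markov decision processes. In *Reinforcement Learning and Approximate Dynamic Programming for Feedback Control*. Wiley, 2013.

[10] M. Haugh and L. Kogan. Pricing American options: a duality approach. *Operations Research*, 52:258–270, 2004.

[11] J. Neveu. *Discrete-Parameter Martingales*. North-Holland, Amsterdam, 1975.

[12] L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 12:271–286, 2002.

[13] L. C. G. Rogers. Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization*, 46:1116–1132, 2007.

[14] C. Striebel. *Optimal Control of Discrete Time Stochastic Systems*. Springer, Berlin, 1975.

## A Why ordinary suprema need a hypothesis

Take $T=2$ and $\mathcal X=[0,1]$, with its Borel sets and Lebesgue measure $m$. Let $p=p^*=\varphi=1$ and $f_0=F=0$. Then
$$S_h(\mathbf a)=f_1(X_1,a_1)+\int h_1\,dm-h_1(X_1),$$
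so with ordinary suprema (2) asserts that
$$\sup_{\alpha}\int f_1(x,\alpha(x))\,m(dx)=\int\sup_{a\in A}f_1(x,a)\,m(dx),\tag{8}$$
where $\alpha$ runs through the rules. This is itself a measurable selection statement, which any proof for ordinary suprema must establish or quote.

It can fail. Let $A=[0,1]$ with every subset measurable, and let $f_1(x,a)=1_{\{x=a\}}$, which is jointly measurable. The right side of (8) is $1$. For any rule $\alpha$, the set $C=\{x:\alpha(x)=x\}$ is Borel, and so is each $N\subseteq C$, because $N=C\cap\alpha^{-1}(N)$. A set of positive Lebesgue measure has non-Borel subsets, so $m(C)=0$, and the left side of (8) is $0$.

In this example $V_1\equiv1$ and $V_0\equiv0$, so the Bellman equation fails as well. With essential suprema, Theorem 1 still applies and returns the correct value $0$.
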